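# The Complexity of Recognizing Decomposable Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of concave functions of nonnegative modular functions, which Stobbe and Krause call *decomposable*, can be minimized quickly once the sum has been written down. We determine how hard it is to write it down. For the subclass with 0/1 weights, Stobbe and Krause test membership with a linear program whose size is nearly linear in the number $N=2^n$ of function values. We show that this test cannot be extended to the full class: the smallest linear program describing it has size $N^{\Theta(\log N)}$. Under the Exponential Time Hypothesis, deciding decomposability from the table of values takes time $N^{\Theta(\log N)}$. Under its gap version, deciding it up to a small constant error $\varepsilon$ takes time $N^{\Theta(\log(1/\varepsilon))}$. All three lower bounds come from one construction. It turns any no-signalling correlation between two parties into a submodular function, which is decomposable exactly when the correlation satisfies every Bell inequality.

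## 1 Introduction

Large discrete optimization problems are usually solved by first putting them into a form for which a fast algorithm is known. For submodular minimization, an influential form was proposed by Stobbe and Krause [27]. Their SLG algorithm minimizes sums of concave functions applied to nonnegative modular functions. It works term by term, so it needs the decomposition as input.

A decomposition need not be visible in the definition of a function. Those in [27] for set cover and queuing objectives were found by hand. For potentials on few variables, one would like to find them automatically. Appendix C of [27] does this for sums of concave *cardinality* functions, using a linear program with fewer than $n2^n$ nonnegative variables. That program is then used to show that nonuniform weights give a strictly larger class, and no test is given for the larger class.

In this paper, we determine how far the test can be extended. With $N=2^n$, each of the following is both an upper and a lower bound.

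| Task | Cost | Hypothesis |
|---|---|---|
| Decide decomposability from the table | time $N^{\Theta(\log N)}$ | ETH |
| Decide it up to a small constant error $\varepsilon$ | time $N^{\Theta(\log(1/\varepsilon))}$ | Gap-ETH |
| Describe the class by a linear program | size $N^{\Theta(\log N)}$ | none |
| Describe it up to error $2^{-n}\le\varepsilon\le n^{-2}$ | size $N^{\Theta(\log(1/\varepsilon))}$ | none |

The upper bounds come from enumerating weight vectors, so enumeration is optimal up to the constant in the exponent. The lower bounds follow from an embedding of the Bell polytope in the cone of decomposable functions. The same embedding shows that it is NP-hard to decide whether the cut function of a given flow network is decomposable.

## 2 Background on Decomposable Functions and Bell Locality

Let $E$ be a base set of size $n$. Logarithms are to base 2. For $\boldsymbol w\in\mathbb R^E$ we write $w(A)=\sum_{i\in A}\boldsymbol w[i]$, and we call any function $c_0+c(A)$ *modular*. The discrete derivative of $f$ is $\Delta_pf(A)=f(A\cup\{p\})-f(A)$. A function is *decomposable* if

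$$f(A)=c_0+c(A)+\sum_j\phi_j(w_j(A)),\qquad \boldsymbol w_j\ge\boldsymbol 0,\quad \phi_j\text{ concave}.$$

Each $\phi_j$ is evaluated at finitely many points, so we may take it to be piecewise linear. The decomposable functions therefore form the convex cone $\mathcal D_n$ generated by the modular functions and the *threshold potentials*

$$\Psi_{\boldsymbol w,y}(A)=\min(y,w(A)),\qquad \boldsymbol w\ge\boldsymbol 0,\ y\ge0.$$

A *network function* is, up to an additive constant, the least capacity of a source–sink cut whose source side meets $E$ in $A$. The directed network may have auxiliary nodes. Decomposable functions are network functions [19], and network functions are submodular. Both inclusions are strict, the first by the laminar matroids of Bilmes and Bai [4] and the second by a result of Živný, Cohen and Jeavons [29]. These separations do not address the cost of recognition.

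For neighboring classes that cost is polynomial in $N$. Submodularity is checked with $O(n^2N)$ inequalities, coverage by Möbius inversion [9], and sums of cardinality potentials by the program of [27]. Submodularity is hard to check for quartic polynomials [14], but this is because the input is succinct. The closest lower bound we know is that of Froese, Grillo, Hertrich and Stargalla [13], for positivity of shallow ReLU networks in terms of the input dimension. Their problem resembles the dual of ours, with arbitrary linear forms in place of subset sums. We know of no earlier superpolynomial bound in $N$ for $\mathcal D_n$.

Our construction uses a notion from the study of Bell inequalities. Alice and Bob each have $k$ possible questions, with answers in $[q]=\{0,\dots,q-1\}$. A *behavior* $P$ gives a distribution $P(\sigma,\tau\mid a,b)$ on answer pairs for each question pair $(a,b)$. It is *no-signalling* if the marginal of $\sigma$ does not depend on $b$ and that of $\tau$ does not depend on $a$. In that case $P[\cdot]$ and $\mathbb E_P$ are well defined for anything that involves at most one answer of each player.

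A *strategy* $S$ fixes answers $\sigma_a,\tau_b$ to all questions. A behavior is *local* if it is produced by a random strategy. The local behaviors form the *Bell polytope*, whose valid inequalities are the *Bell inequalities*. We measure distance from it by

$$d(P)=\min_{Q\text{ local}}\ \max_{a,b}\ \|P(\cdot\mid a,b)-Q(\cdot\mid a,b)\|_{\mathrm{TV}}.$$

Deciding locality is NP-hard [25, 2]. We will prove the quantitative version that we need.

The Exponential Time Hypothesis (ETH) says that, for some $c_*>0$, 3-SAT with $m$ clauses cannot be solved in time $O(2^{c_*m})$ [16]. Gap-ETH [11, 22] says that, for some constants $\delta>0$ and $\omega$, this remains true under two promises. Each variable occurs in at most $\omega$ clauses, and in an unsatisfiable instance every assignment violates at least $\delta m$ clauses. Bounding the occurrences loses no generality [24].

## 3 The Decomposition Problem

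We are given the $N$ rational values of a function $f$, and we ask whether $f\in\mathcal D_n$. More generally, let

$$\operatorname{dist}(f)=\min_{g\in\mathcal D_n}\|f-g\|_\infty .$$

The *$\varepsilon$-decomposition problem*, for $0<\varepsilon\le1/2$, is to distinguish $\operatorname{dist}(f)=0$ from $\operatorname{dist}(f)\ge\varepsilon$ when $f$ has values in $[0,1]$. Our upper bounds on time omit a factor polynomial in the bit length of the values.

The approach of [27] is to fix a dictionary of potentials and solve for nonnegative coefficients. The following two lemmas supply dictionaries for the full class. All four lemmas in this paper are proved in the appendix.

**Lemma 1** *The cone $\mathcal D_n$ is generated by the modular functions and at most $\binom{2^n+n}{n}$ threshold potentials, which can be listed in time $N^{O(\log N)}$. In particular, it is closed.*

**Lemma 2** *For an integer $K\ge1$, let $\mathcal D_{n,K}$ be the cone generated by the modular functions and by $\min(K,w(A))$ and $\min(K,w(E\setminus A))$ for $\boldsymbol w\in\{0,\dots,K\}^E$. Then $\mathcal D_{n,K}\subseteq\mathcal D_n$. Every $g\in\mathcal D_n$ with $\max g-\min g\le2$ is within $8/\sqrt K$ of $\mathcal D_{n,K}$ in the maximum norm.*

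By Lemma 1, linear programming computes $\operatorname{dist}(f)$ in time $N^{O(\log N)}$. If $0\le f\le1$, the nearest decomposable function has values in $[-\frac12,\frac32]$, since the constant $\frac12$ is a candidate. So Lemma 2, with $K=O(\varepsilon^{-2})$, computes $\operatorname{dist}(f)$ to within $\varepsilon/2$ in time $N^{O(\log(1/\varepsilon))}$.

## 4 Encoding Bell Locality with Threshold Potentials

We first store a strategy in the weights of a threshold potential, in such a way that the table of values depends only on pairs of answers. We then show that *any* approximate decomposition of the resulting table yields a random strategy. Finally, we apply the construction to behaviors built from 3-SAT formulas.

### 4.1 The Set Function of a Behavior

Let $q=2^\ell\ge2$, and put

$$L=2\ell+2,\qquad T=2^L=4q^2,\qquad y=5M+1,$$

where $M\ge4T$ is an integer. The base set has the $n=2k+4\ell+6$ elements listed below. A strategy $S$ assigns them offsets $z\in[0,T)$ and weights $\boldsymbol w_S$.

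| Element | Kind | Offset $z$ | Weight |
|---|---|---|---|
| each question $a$ of Alice | left | $4\sigma_a$ | $2M-z_a$ |
| $a_i$, for $0\le i<L$ | left | $2^i-1$ | $2M-z_{a_i}$ |
| each question $b$ of Bob | right | $4q\tau_b$ | $3M-z_b$ |
| $b_0$ | right | $0$ | $3M$ |
| $r_i$, for $0\le i<L$ | small | | $2^i$ |
| $p$ | small | | $1$ |

The small elements have total weight $T$. The $r_i$ form a binary ruler: for $0\le t<T$, let $R_t$ be the subset of them with weight $t$.

Write $\Psi_S=\Psi_{\boldsymbol w_S,y}$. A set $A$ with $i$ left and $j$ right elements is of one of three types.

- It is *light* if $2i+3j\le4$. Then $w_S(A)\le4M+T<y$, so $\Psi_S(A)=w_S(A)$.
- It is *critical* if $i=j=1$. Then $\Psi_S(A)$ depends on at most one answer of each player.
- It is *heavy* if $2i+3j\ge6$. Then it contains three left elements, two right elements, or two left and one right. So $w_S(A)\ge6M-3T\ge y$ and $\Psi_S(A)=y$.

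We can therefore average $\Psi_S$ over any no-signalling behavior $P$, whether or not it comes from a random strategy. With $\bar{\boldsymbol w}[e]=\mathbb E_P\,\boldsymbol w_S[e]$, define

$$f_P(A)=\begin{cases}\bar w(A)&\text{if $A$ is light,}\\ \mathbb E_P\,\Psi_S(A)&\text{if $A$ is critical,}\\ y&\text{if $A$ is heavy.}\end{cases}$$

The map $P\mapsto f_P$ is affine, and $0\le f_P\le y$. If $P$ is a mixture of strategies, then $f_P$ is the same mixture of the potentials $\Psi_S$, so it is decomposable. For other behaviors we still have the following.

**Lemma 3** *For every no-signalling $P$, the function $f_P$ is nondecreasing and submodular. If $M=4nT$, it is a network function, and a network can be built in time polynomial in $n$, $T$ and the bit length of $P$.*

### 4.2 Recovering a Strategy from a Decomposition

Suppose $g\in\mathcal D_n$ and $\|g-f_P\|_\infty\le\eta$. We will show that $d(P)\le4T^2\eta$. We may assume $\eta<1/4$, since $d(P)\le1$.

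**A random halfspace.** Let $E'=E\setminus\{p\}$. For any threshold potential and any $X\subseteq E'$,

$$\Delta_p\Psi_{\boldsymbol w,y'}(X)=\int_{y'-\boldsymbol w[p]}^{y'}\mathbf 1[w(X)\le s]\,ds .$$

Values $s<0$ contribute nothing, and values $s\ge w(E')$ contribute a constant. Discard these values and sum over the threshold potentials of $g$. This gives a finite measure $\nu$ on pairs $(\boldsymbol w,s)$, with $\boldsymbol w\ge\boldsymbol0$ and $0\le s<w(E')$, such that

$$\Delta_pg(X)-\Delta_pg(E')=\nu\{w(X)\le s\}.$$

Since $\Delta_pf_P(E')=0$, the left side is within $4\eta$ of $\Delta_pf_P(X)$. Taking $X=\emptyset$, where $\Delta_pf_P=1$, shows that the mass of $\nu$ is within $4\eta$ of 1. Normalizing $\nu$ gives a random pair $(\boldsymbol w,s)$ with

$$\bigl|\Pr[w(X)\le s]-\Delta_pf_P(X)\bigr|\le8\eta\qquad\text{for all }X\subseteq E'.$$

For any left element $a$ and right element $b$, define the random variables

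$$\rho(t)=w(R_t),\qquad \xi_{ab}=s-\boldsymbol w[a]-\boldsymbol w[b].$$

At $X=\{a,b\}\cup R_t$ we have $\Delta_p\Psi_S(X)=\mathbf 1[t\le z_a+z_b]$. Hence

$$\bigl|\Pr[\rho(t)\le\xi_{ab}]-P[t\le z_a+z_b]\bigr|\le8\eta. \tag{1}$$

**Calibrating the ruler.** Let $\mathcal C$ be the event that

$$\rho(2^i-1)\le\xi_{a_ib_0}<\rho(2^i)\qquad\text{for all }0\le i<L.$$

By (1), it fails with probability at most $16L\eta$. On $\mathcal C$, each $r_i$ weighs more than $r_0,\dots,r_{i-1}$ together, so $\rho$ is strictly increasing.

For $0\le t\le T-2$, say that $(a,b)$ *reads* $t$ if $\mathcal C$ holds and $\rho(t)\le\xi_{ab}<\rho(t+1)$. A pair reads at most one value, and $(a_0,b_0)$ reads 0 whenever $\mathcal C$ holds. Applying (1) at $t$ and $t+1$ gives

$$\Pr[(a,b)\text{ reads }t]\ge P[z_a+z_b=t]-\gamma,\qquad \gamma=16(L+1)\eta. \tag{2}$$

**The strategy.** Alice answers question $a$ with the $\sigma_a\in[q]$ for which $(a,b_0)$ reads $4\sigma_a$. Bob answers question $b$ with the $\tau_b\in[q]$ for which $(a_0,b)$ reads $4q\tau_b$. If no such value exists, the player *defaults* to the answer 0. Summing (2) over the possible answers shows that each question defaults with probability at most $q\gamma$. Let $Q$ be the local behavior of this random strategy.

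Suppose neither $a$ nor $b$ defaults, and $(a,b)$ reads $4j$ for some $0\le j<q^2$. We claim that $j$ equals $j'=\sigma_a+q\tau_b$.

Since $\rho(4i+1)=\rho(4i)+\rho(1)$, a pair that reads $4i$ has $\xi-\rho(4i)\in[0,\rho(1))$. The numbers $4\sigma_a$ and $4q\tau_b$ occupy disjoint binary digits, so $\rho(4\sigma_a)+\rho(4q\tau_b)=\rho(4j')$. Substituting the four readings into the identity

$$\xi_{ab}+\xi_{a_0b_0}=\xi_{ab_0}+\xi_{a_0b}$$

gives $|\rho(4j)-\rho(4j')|<2\rho(1)$. On the other hand, for any $i<i'$ in $[q^2]$,

$$\rho(4i')>\rho(4i+3)=\rho(4i)+\rho(2)+\rho(1)>\rho(4i)+2\rho(1).$$

This proves the claim.

Now take any $U\subseteq[q]^2$, and sum (2) over $t=4(\sigma+q\tau)$ with $(\sigma,\tau)\in U$. By the claim,

$$Q(U\mid a,b)\ge P(U\mid a,b)-(q^2+2q)\gamma.$$

Therefore $d(P)\le\frac T2\gamma=8(L+1)T\eta\le4T^2\eta$. Together with Section 4.1, this proves our main structural result.

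**Theorem 1** *The affine map $P\mapsto f_P$ takes no-signalling behaviors with $k$ questions and $2^\ell$ answers to nondecreasing submodular functions on $2k+4\ell+6$ elements. The function $f_P$ is decomposable if and only if $P$ is local. For $M=4T$, the rescaled function $\bar f_P=f_P/y$ has values in $[0,1]$ and satisfies*

$$\operatorname{dist}(\bar f_P)\ge\frac{d(P)}{84\,T^3},\qquad T=2^{2\ell+2}. \tag{3}$$

In (3) we used $y\le21T$. Two features of the theorem drive the applications. A strategy has $2k\ell$ bits, while the base set has only $O(k+\ell)$ elements. Also, the loss in (3) does not depend on $k$.

### 4.3 Lower Bounds on Running Time

To reduce from 3-SAT, we must write down a behavior without knowing a satisfying assignment. The simulator of a zero-knowledge proof does exactly this. We use Shamir sharing with the multiplication of Ben-Or, Goldwasser and Wigderson [3], in the "MPC in the head" arrangement of Ishai, Kushilevitz, Ostrovsky and Sahai [17]. Broadbent and Grilo [8] used simulatable proofs in a similar way for the consistency of quantum marginals. Bundling clauses to obtain quasi-polynomial lower bounds is also a familiar device [1].

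**Lemma 4** *Let $\Phi$ be a 3-CNF formula with $m$ clauses, in which each variable occurs in at most $\omega$ clauses. Let $1\le\kappa\le m$ be an integer. In time $2^{O(\kappa)}\mathrm{poly}(m)$ one can compute a no-signalling behavior $P$, with $k=7\lceil m/\kappa\rceil$, $\ell=243\kappa$ and $O(\kappa)$-bit dyadic entries, such that:*

*(i) If $\Phi$ is satisfiable, then $P$ is local.*

*(ii) If every assignment violates at least $\delta m$ clauses, then $d(P)\ge\delta/(147\omega\kappa)$.*

**Theorem 2** *(a) Decomposability can be decided in time $N^{O(\log N)}$. Under ETH, there is $c>0$ such that it cannot be decided in time $O(N^{c\log N})$.*

*(b) The $\varepsilon$-decomposition problem can be solved in time $N^{O(\log(1/\varepsilon))}$. Under Gap-ETH, there are $c,\varepsilon_0>0$ such that for no fixed $\varepsilon\le\varepsilon_0$ can it be solved in time $O(N^{c\log(1/\varepsilon)})$.*

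*Both lower bounds hold for nondecreasing submodular functions with $O(n)$-bit values.*

*Proof.* The upper bounds were shown in Section 3. For the lower bounds, compose Lemma 4 with Theorem 1. The function $\bar f_P$ has

$$n=14\lceil m/\kappa\rceil+972\kappa+6$$

elements, and its table can be computed in time $2^{O(n)}$. It is decomposable if and only if $\Phi$ is satisfiable, as we see by taking $\delta=1/m$ and $\omega=m$ in (ii).

For (a), take $\kappa=\lceil\sqrt m\,\rceil$, so that $n=O(\sqrt m)$. An algorithm with running time $O(2^{cn^2})$ would solve 3-SAT in time $2^{O(\sqrt m)}+2^{O(cm)}$. This contradicts ETH for small $c$.

For (b), let $\delta,\omega$ be the constants of Gap-ETH. By (3), there is a constant $c_1=c_1(\delta,\omega)$ such that unsatisfiable instances give $\operatorname{dist}(\bar f_P)\ge2^{-c_1\kappa}$. Take $\kappa=\lfloor\log(1/\varepsilon)/c_1\rfloor$, so that this distance is at least $\varepsilon$.

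For fixed $\varepsilon$ we have $n=14m/\kappa+O(1)$. The reduction takes time $2^{O(m/\kappa)}$, with an absolute constant in the exponent. Since $\log(1/\varepsilon)\le2c_1\kappa$, the supposed algorithm takes time $O(2^{28cc_1m})$. Both are $O(2^{c_*m})$ when $\varepsilon_0$ and $c$ are small enough, a contradiction. ∎

The bound in (a) also applies to *finding* a rational decomposition into threshold potentials when one is promised to exist. One can run such an algorithm with a time limit and check its output against the table.

Taking $\kappa=1$ makes $T$ a constant. With $M=4nT$, Lemma 3 then gives a polynomial-time reduction.

**Corollary 1** *It is NP-hard to decide whether the function represented by a given network is decomposable.*

Submodularity can be checked on the *minors* $B\mapsto f(A\cup B)$, $B\subseteq F$, with $|F|=2$. For decomposability, even minors of linear size do not suffice, as we show in Appendix E.

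**Corollary 2** *There is $c>0$ such that, for infinitely many $n$, some submodular $f:2^E\to[0,1]$ has $\operatorname{dist}(f)\ge c$ although all its minors on at most $cn$ elements are decomposable.*

## 5 Extension to Linear and Semidefinite Programs

For tests of the kind used in [27], no complexity hypothesis is needed. First, the dictionary of Lemma 1 is close to the smallest possible. The proof is in Appendix F.

**Proposition 1** *The smallest family of submodular functions whose conic hull, together with the modular functions, contains $\mathcal D_n$ has $2^{n^2-n\log n\pm O(n)}$ members.*

A cone with many generators may still have a small description using auxiliary variables, so we allow arbitrary programs. An *$\varepsilon$-test* is a set $\mathcal K\subseteq\mathbb R^N$ that contains every decomposable function with values in $[0,1]$, and whose members all have $\operatorname{dist}\le\varepsilon$. It has *linear size* $r$ if it is the projection of a set defined by linear equations and $r$ linear inequalities. It has *semidefinite size* $r$ if the inequalities are replaced by one linear matrix inequality of order $r$.

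We use the following results. For even $m$, let $W_m$ be the matrix indexed by the perfect matchings $\mathcal M$ of the complete graph on $m$ vertices and by the odd vertex sets $U$. Its entry is the number of edges of $\mathcal M$ leaving $U$, minus $\frac12$.

- The nonnegative rank of $W_m$ is $2^{\Omega(m)}$. This is due to Braun and Pokutta [7], extending Rothvoss [26].
- The positive semidefinite rank of $W_m$ is $2^{\Omega(m)}$. This is stated in a recent preprint [23], which we use only for the semidefinite case below.
- Suppose a bounded set has linear (respectively semidefinite) size $r$. Take finitely many of its points and finitely many affine functions that are nonnegative on it. The matrix of their values has nonnegative (respectively positive semidefinite) rank at most $r+1$ [28, 15, 6].

**Theorem 3** *Let $0\le\varepsilon\le n^{-2}$ and $\lambda=\min(n,\log(1/\varepsilon))$. The least linear size of an $\varepsilon$-test is $N^{\Theta(\lambda)}$. Given the bound of [23], so is the least semidefinite size. In particular, an exact description of $\mathcal D_n$ needs size $N^{\Theta(\log N)}$.*

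*Proof.* For the upper bound, use the smaller of $\mathcal D_n$ and $\mathcal D_{n,K}+[-\varepsilon,\varepsilon]^N$ with $K=\lceil64/\varepsilon^2\rceil$.

For the lower bound, let $n$ be large and put

$$k=\lfloor n/4\rfloor,\qquad \ell=4\lfloor\lambda/80\rfloor,\qquad m=k\ell/2.$$

Then $m$ is even, $m=\Omega(n\lambda)$, and $2k+4\ell+6\le n$. Pad $\bar f_P$ to $n$ elements with elements that do not affect its value. This preserves $\operatorname{dist}$, because padding and restriction both preserve decomposability.

Given an $\varepsilon$-test $\mathcal K$ of size $r$, let $\mathcal K'$ be the set of no-signalling $P$ with $\bar f_P\in\mathcal K$. It has size at most $r+k^2q^2$ and contains every local behavior. By (3), each $P\in\mathcal K'$ satisfies

$$m\,d(P)=O(n\ell\,2^{6\ell}\varepsilon)=O(\varepsilon^{3/20}).$$

Here we used $n\le\varepsilon^{-1/2}$ and $\ell2^{6\ell}\le2^{7\ell}\le\varepsilon^{-7/20}$ when $\varepsilon>0$. So $d(P)\le1/(6m)$ for large $n$.

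Split each answer into $\ell/2$ pairs of bits. Alice then holds pairs $(u_i,u_i')$ and Bob holds pairs $(v_i,v_i')$, for $1\le i\le m$. For a perfect matching $\mathcal M$, define

$$\begin{aligned}\Lambda_{\mathcal M}(P)={}&\sum_{i}P[(u_i,u_i')\ne(v_i,v_i')]+\sum_{i<m}P[u_i'\ne v_{i+1}]+P[u_m'=v_1]\\&+\sum_{ij\in\mathcal M,\ i<j}P[u_i\oplus u_i'\ne v_j\oplus v_j'].\end{aligned}$$

Consider a strategy for which the first line vanishes. Then $U=\{i:u_i\ne u_i'\}$ has odd size, and the second line counts the edges of $\mathcal M$ leaving $U$. There is at least one such edge. For any other strategy the first line is at least 1. So $\Lambda_{\mathcal M}\ge1$ on all local behaviors.

There are at most $3m$ terms, each involving one question pair. Hence $\Lambda_{\mathcal M}-\frac12\ge0$ on $\mathcal K'$. Every odd $U$ arises from a strategy with vanishing first line, and at these strategies the functions $\Lambda_{\mathcal M}-\frac12$ give the matrix $W_m$. Thus $r+k^2q^2+1\ge2^{\Omega(m)}$. Since $k^2q^2=2^{o(m)}$, the theorem follows. ∎

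## 6 Conclusion

We have shown that allowing nonuniform weights raises the cost of finding a decomposition from polynomial to quasi-polynomial in the size of the table. The cause is that a section of the decomposable cone is a Bell polytope, while the larger no-signalling polytope maps into the network functions.

These results concern the reformulation that precedes SLG, and do not limit the speed of minimization once a decomposition is known. Except in Proposition 1, we have not matched the constants in the exponents. We also have not extended Theorem 3 to constant $\varepsilon$. Recent exponential lower bounds for relaxations of constraint satisfaction problems [21] may help with this, since the loss in (3) is independent of $k$.

## A Proof of Lemma 1

The hyperplanes $w(A)=y$, for $A\subseteq E$, divide the nonnegative orthant of pairs $(\boldsymbol w,y)$ into pointed polyhedral cones. On each cone, the map $(\boldsymbol w,y)\mapsto\Psi_{\boldsymbol w,y}$ is linear. So every threshold potential is a nonnegative combination of those on the extreme rays.

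Each ray is determined by $n$ independent equations among the $2^n+n$ equations $w(A)=y$ and $\boldsymbol w[i]=0$. (The equation $y=0$ is the case $A=\emptyset$.) We list the rays by solving all these systems. By Cramer's rule, each ray has an integer generator with $O(n\log n)$-bit entries. ∎

## B Proof of Lemma 2

We put each term in a normal form, bound the total size of the terms, and round the weights. The rounding generalizes the standard approximation of budget-additive functions by coverage functions; see [10].

**Normal form.** Write $W=w(E)$. Potentials with $y\ge W$ are modular. Given any other potential, consider the pairs $(\boldsymbol w,y)$, with $\boldsymbol w\ge\boldsymbol0$ and $0\le y\le W$, that represent it up to a modular function. By compactness, one of them has least $W$.

If $\boldsymbol w[i]>y$, lowering $\boldsymbol w[i]$ to $y$ leaves the potential unchanged. If $\zeta=\boldsymbol w[i]-(W-y)>0$, lowering both $\boldsymbol w[i]$ and $y$ by $\zeta$ subtracts $\zeta\mathbf 1[i\in A]$ from it. Both moves preserve $0\le y\le W$ and decrease $W$. So the minimal pair has $\boldsymbol w[i]\le\min(y,W-y)$ for all $i$.

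We also have the reflection identity

$$\Psi_{\boldsymbol w,y}(E\setminus A)=y-w(A)+\Psi_{\boldsymbol w,W-y}(A).$$

It shows that $\mathcal D_{n,K}\subseteq\mathcal D_n$. It also lets us write $g$ as a modular function plus $\sum_jd_j\psi_j$, with $d_j\ge0$. Here $\psi_j(A)$ is $\Psi_{\boldsymbol w_j,y_j}(A)$ or $\Psi_{\boldsymbol w_j,y_j}(E\setminus A)$, with $y_j>0$ and $\boldsymbol w_j[i]\le y_j\le w_j(E)/2$.

**Total size.** For uniformly random $A$, let

$$\chi(g)=\mathbb E[g(A)+g(E\setminus A)]-g(\emptyset)-g(E).$$

This linear functional vanishes on modular functions and is unchanged by reflection. The bound on the range of $g$ gives $\chi(g)\le4$. For a term in normal form,

$$\chi(\Psi_{\boldsymbol w,y})=\mathbb E\min(y,w(A),w(E\setminus A))\ge\frac{2y}{W^2}\,\mathbb E[w(A)w(E\setminus A)]=\frac{y\,(W^2-\|\boldsymbol w\|_2^2)}{2W^2}\ge\frac y4 .$$

Hence $\sum_jd_jy_j\le16$.

**Rounding.** Rescale each term so that $y_j=K$, which preserves $d_jy_j$. Round each weight independently and without bias to an adjacent integer. This gives $\hat{\boldsymbol w}\in\{0,\dots,K\}^E$ with $\operatorname{Var}\hat w(A)\le w(A)$.

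Fix $A$. Let $Y=\hat w(A)$ if $w(A)\le K$, and $Y=K\hat w(A)/w(A)$ otherwise. Then $Y\le\hat w(A)$, $\mathbb EY=\min(K,w(A))$ and $\operatorname{Var}Y\le K$. Using Jensen's inequality for the first step,

$$\min(K,w(A))\ge\mathbb E\min(K,\hat w(A))\ge\mathbb E\min(\mathbb EY,Y)\ge\min(K,w(A))-\tfrac12\sqrt K.$$

Replace every term by the expectation of its rounding. The result lies in $\mathcal D_{n,K}$, and the error is at most $\sum_jd_jy_j/(2\sqrt K)\le8/\sqrt K$. ∎

## C Proof of Lemma 3

**Submodularity.** Fix four sets $A$, $A\cup\{e\}$, $A\cup\{e'\}$ and $A\cup\{e,e'\}$. Nested critical sets contain the same left–right pair, so the critical sets among these four involve at most two such pairs.

There is a random strategy that agrees with $P$ on these pairs and on every single question. If the two pairs share a question, draw its answer first, and draw the other two answers conditionally on it. Otherwise draw the pairs independently. Draw all remaining answers from their marginals. This is consistent because $P$ is no-signalling.

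On the four sets, $f_P$ then equals the expectation of $\Psi_S$. So it satisfies the monotonicity and submodularity inequalities among them. As the sets were arbitrary, $f_P$ is nondecreasing and submodular.

**The network.** Let $t(A)\le T$ be the weight of the small elements of $A$, and write $x_+=\max(x,0)$. Define

$$h(A)=\bar w(A)-\sum_{\text{left }a\in A}\ \sum_{\text{right }b\in A}\mathbb E_P\,(t(A)-z_a-z_b-1)_+ .$$

Then $h=f_P$ on light and critical sets. On a heavy set with $i$ left and $j$ right elements, $M=4nT$ gives

$$h(A)\ge i(2M-T)+j(3M-T)-ijT\ge\tfrac78M(2i+3j)\ge\tfrac{21}4M\ge y.$$

We decompose $h$ by the large-weight device of [27, Appendix D]. For $s\ge0$ and $v(A)=t(A)+T|A\cap\{a,b\}|$,

$$-\mathbf 1[a,b\in A]\,(t(A)-s)_+=\min(2T+s,v(A))-v(A).$$

Also $-\mathbf 1[A=E]=\min(n-1,|A|)-|A|$. Hence

$$G(A)=h(A)-(h(E)-y)\,\mathbf 1[A=E]$$

is a modular function plus a nonnegative combination of $O(n^2T)$ explicit threshold potentials.

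We have $G\ge f_P$, with equality at $E$ and at every set that is not heavy. Since $f_P$ is nondecreasing and equals $y$ on heavy sets,

$$f_P(A)=\min_{B\supseteq A}G(B).$$

Build the standard network for $G$ on a copy of $E$ [18, 19]. A term $d\,\Psi_{\boldsymbol w,y'}$ uses one auxiliary node, with an arc of capacity $d\,\boldsymbol w[e]$ from the copy of each $e$ and an arc of capacity $dy'$ to the sink. Modular terms use arcs from the source or to the sink. Finally, add an arc from each element to its copy, with capacity larger than the total so far. These arcs enforce $B\supseteq A$, so the network represents $f_P$. ∎

## D Proof of Lemma 4

Repeat literals if necessary, so that each clause has three. Split the clauses into $\lceil m/\kappa\rceil$ *bundles* of size at most $\kappa$. Let $\mathbb F$ be the field with eight elements, and call its seven nonzero elements *parties*.

**A test for one clause.** For a clause $C$, let $o_1,o_2,o_3\in\{0,1\}$ be the values that satisfy its literals, and put $F_C(\boldsymbol u)=\prod_{i=1}^3(u_i-o_i)$. For a party $\alpha$ and $\boldsymbol u\in\mathbb F^3$, define

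$$H_C(\alpha,\boldsymbol u)=\bigl(F_C(\boldsymbol u),\ (\alpha^ju_i)_{1\le j\le4,\ 1\le i\le3}\bigr)\in\mathbb F^{13}.$$

Every function from the parties to $\mathbb F$ is given by a unique polynomial of degree at most 6. For a triple $\boldsymbol s$ of such polynomials, we claim that

$$\sum_\alpha H_C(\alpha,\boldsymbol s(\alpha))=0\iff\text{all three have degree at most 2 and }F_C(\boldsymbol s(0))=0. \tag{4}$$

Indeed, $\sum_\alpha\alpha^e$ is 1 if $7\mid e$ and 0 otherwise. So $\sum_\alpha\alpha^js_i(\alpha)$ is the coefficient of degree $7-j$ in $s_i$, and the last twelve coordinates express the degree condition. When it holds, $F_C(\boldsymbol s(X))$ has degree at most 6, so its sum over the parties is its constant term. This proves (4).

**The behavior.** For each variable $i$, party $\alpha$ will hold a *share* $s_i(\alpha)\in\mathbb F$. Write $\boldsymbol s_C(\alpha)$ for its three shares in clause $C$. For each clause, each unordered pair of parties will hold a *message* $\mu_C(\alpha\beta)\in\mathbb F^{13}$. Party $\alpha$ is *balanced* on $C$ if

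$$\sum_{\beta\ne\alpha}\mu_C(\alpha\beta)=H_C(\alpha,\boldsymbol s_C(\alpha)). \tag{5}$$

For a set $J$ of one or two parties, define a distribution $\pi_J$ as follows. Choose the shares of the parties in $J$ independently and uniformly. Then, independently for each clause, choose the messages of the pairs meeting $J$ uniformly, subject to (5) for all $\alpha\in J$.

The questions of each player are the pairs $(\alpha,\Gamma)$ of a party and a bundle. An answer lists, for each clause in $\Gamma$, the three shares and six messages of $\alpha$. This is 81 field elements, or 243 bits, per clause. Short answers are padded with zeros. On the questions $(\alpha,\Gamma)$ and $(\beta,\Gamma')$, the behavior $P$ reads both answers from one sample of $\pi_{\{\alpha,\beta\}}$.

Only the at most $2\kappa$ clauses of $\Gamma\cup\Gamma'$ matter here, which gives the bounds on time and bit length. For $\beta\ne\alpha$, every choice of messages that balances $\alpha$ extends to balance $\beta$, in the same number of ways. So $\pi_{\{\alpha,\beta\}}$ restricts to $\pi_{\{\alpha\}}$, and $P$ is no-signalling.

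**Proof of (i).** Let $x$ be a satisfying assignment. For each variable, choose an independent uniform polynomial $s_i$ of degree at most 2 with $s_i(0)=x_i$. Its values at any two parties are independent and uniform.

In characteristic 2, the edges of a connected graph can be labeled to give prescribed sums at the vertices exactly when those sums add to zero. By (4), we can therefore choose the messages of each clause to balance all seven parties. Choose them uniformly among such solutions, independently for each clause. Both players answer from these shares and messages.

Fix $J$ with $|J|\le2$, and condition on all shares. Take any messages on the pairs meeting $J$ that balance $J$. The sums still required at the other parties add to zero, and those parties form a connected graph. So the choice extends to a full solution, and by linearity the number of extensions does not depend on the choice. The data held by $J$ thus have distribution $\pi_J$, and this random strategy produces $P$.

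**Proof of (ii).** Draw a random strategy whose behavior attains $d(P)$. Say that a question pair *fails* if its answers have probability zero under $P$. Each pair fails with probability at most $d(P)$.

Call a bundle $\Gamma$ *good* if no pair $((\alpha,\Gamma),(\beta,\Gamma'))$ fails for which $\Gamma'$ shares a variable with $\Gamma$. This includes $\Gamma'=\Gamma$. There are at most $49\cdot3\kappa\omega$ such pairs. So the expected number of clauses outside good bundles is at most $147\omega\kappa\,m\,d(P)$.

If $\Gamma$ is good, the two players give the same answer to each $(\alpha,\Gamma)$. These seven answers assign one share to each variable and party, agree on their common messages, and satisfy (5). Two good bundles also agree on the shares of any common variable. So each variable in a good bundle has a well-defined polynomial $s_i$.

Sum (5) over the parties. Every message appears twice and cancels, so (4) gives $F_C(\boldsymbol s_C(0))=0$ for each clause $C$ in a good bundle. Set variable $i$ to true exactly when $s_i$ is defined and $s_i(0)=1$. This assignment satisfies every clause in a good bundle. At least $\delta m$ clauses must therefore lie outside good bundles, for every strategy. Taking expectations gives $\delta\le147\omega\kappa\,d(P)$. ∎

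## E Proof of Corollary 2

We use a standard consequence of the construction in [5]. There are constants $\delta>0$ and $\omega$, and 3-CNF formulas with arbitrarily many clauses $m$, with three properties:

- Each variable occurs in at most $\omega$ clauses.
- Every assignment violates at least $\delta m$ clauses.
- Any set of at most $\delta m$ clauses is satisfiable.

They are obtained from sparse systems of parity equations whose small sets of rows are independent, with random right-hand sides.

Apply Lemma 4 with $\kappa=1$, and let $f=\bar f_P$. Then $n=14m+O(1)$, and (3) bounds $\operatorname{dist}(f)$ below by a positive constant.

Consider a minor $B\mapsto f(A\cup B)$, $B\subseteq F$, with $|F|\le\delta m-2$. If $A$ is heavy, the minor is constant. Otherwise $A\cup F$ contains at most $|F|+2$ questions, and their clauses are jointly satisfiable. The proof of Lemma 4(i), applied to these clauses, gives a random strategy that agrees with $P$ on these questions. On subsets of $A\cup F$, the function $f$ is then a nonnegative combination of threshold potentials. Fixing elements preserves decomposability, so the minor is decomposable. ∎

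## F Proof of Proposition 1

The upper bound is Lemma 1. For the lower bound, recall that there are $2^{n^2-n\log n\pm O(n)}$ Boolean threshold functions of $n$ variables. This is due to Kahn, Komlós and Szemerédi [20], refining Zuev [12]. Dropping one variable and requiring nonnegative weights costs only a factor $2^{O(n)}$.

Fix $p\in E$. Let $\theta(X)=\mathbf 1[w(X)\le s]$ be a nonconstant threshold function on $E\setminus\{p\}$, with nonnegative integer $\boldsymbol w$ and $s$. Setting $\boldsymbol w[p]=1$ gives $\Delta_p\Psi_{\boldsymbol w,s+1}=\theta$.

Suppose this potential is a modular function plus $\sum_jd_jh_j$, with $d_j>0$ and $h_j$ submodular. Each $\Delta_ph_j$ is nonincreasing, so it is constant along every edge of the cube on which $\theta$ is constant. The two level sets of $\theta$ are connected, being a down-set and an up-set. Hence $\Delta_ph_j=\alpha_j\theta+\beta_j$ for constants $\alpha_j\ge0$ and $\beta_j$.

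Some $\alpha_j$ is positive, and that $h_j$ determines $\theta$. So the family needs a different member for every $\theta$. ∎
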